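# Rotated Square Wells with Cosine Edges Have Quantum Query Complexity $(\log\log d)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rotated Square Well is a sum of $d$ one-dimensional wells in hidden orthonormal coordinates. Bharadwaj, Luo and Zhou [1] minimized a Gaussian smoothing of it by CV-QAOA with $d^{o(1)}$ queries. We ask how far any quantum algorithm can reduce this number, using finite-precision value queries on a bounded domain.

First, if the hidden shift may exceed the radius of the well, every quantum algorithm needs $\Omega\big(\sqrt{\log\log d/\log\log\log d}\big)$ queries. This holds for the sharp well, for the smoothing used in [1], and for every Lipschitz well of compact support. Second, when the edges of the square well are rounded by cosine ramps of fixed width, $O(\log\log d)$ queries find an exact global minimizer. For this well the complexity is therefore $(\log\log d)^{\Theta(1)}$, while it is $O(1)$ if the rotation is known. We do not prove the upper bound for the sharp or Gaussian-smoothed well.

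The lower bound rests on a general reduction. For a bounded Lipschitz cost hidden by a random rotation, any successful $q$-query algorithm with $q\ll\sqrt d$ can be replaced by a $q$-step CV-QAOA with Gaussian mixers and ancillas. For polynomially bounded parameters, the replacement succeeds up to a small displacement with probability at least $d^{-O(q^3)}$.

## 1 Introduction

A standard way to test an optimizer is to take a sum of one-dimensional functions and hide its coordinates by a rotation. Coordinate search is then unavailable, but a quantum algorithm with a rotation-invariant mixer is unaffected. Leng, Zheng and Wu [2] used this observation to solve rotated double wells by Quantum Hamiltonian Descent. Bharadwaj, Luo and Zhou [1] reduced the cost to one step of the Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA). That step exploits the gradient at the origin, so they also introduced the Rotated Square Well, whose landscape is flat. For a smoothed version they proved an upper bound of $d^{o(1)}$ queries.

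In this paper, we show that flat wells cannot be located with a constant number of quantum queries, whatever the algorithm. We also show that the unavoidable growth is very slow, since a square well with cosine edges can be minimized with $O(\log\log d)$ queries.

### 1.1 Flat wells and the query model

**Problem 1 (Rotated flat well).** Fix constants $0<r<B$ and a known function $w:\mathbb R\to[-1,0]$ that vanishes outside $[-r,r]$. For an unknown $R\in\mathbf O(d)$ and an unknown shift with $\|s\|_\infty\le B$, let
$$W(x)=\sum_{j=1}^d w\big((Rx+s)_j\big).$$
An output $x$ *locates the well* if $\|Rx+s\|_\infty\le r$.

Unless $w\equiv0$, every global minimizer locates the well. The condition $B>r$ excludes the trivial answer $x=0$. The *sharp well* of [1] is $w(z)=-\mathbf 1\{|z|<\delta\}$. The *cosine well* adds ramps of width $\eta$ to the same floor:
$$
w(z)=\begin{cases}-1,&|z|\le\delta,\\[2pt] -\tfrac12\Big(1+\cos\frac{\pi(|z|-\delta)}{\eta}\Big),&\delta<|z|<\delta+\eta,\\[2pt] 0,&|z|\ge\delta+\eta.\end{cases}
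$$

**Definition 1.1 (Query model).** Let $b\ge\log_2d$ be an integer. A *$b$-bit oracle* is any measurable function $\widetilde W$ on the ball $\|x\|\le2^b$, with values in $2^{-b}\mathbb Z$, such that $|\widetilde W-W|\le2^{1-b}$. A query applies
$$|x,z\rangle\mapsto|x,\ z+2^b\widetilde W(x)\bmod 2^{3b}\rangle$$
inside the ball and acts trivially outside it. The $x$ register may be discrete or continuous. The workspace and the operations between queries are unrestricted. An algorithm must succeed with probability at least $2/3$ for every instance and every such oracle.

For $b=O(\log d)$ this is the model of [1], with the domain and the rounding error made explicit.

**Definition 1.2 (Gaussian circuit).** Take $n$ registers of $d$ modes each, so that the state space is $L^2(\mathbb R^d)^{\otimes n}=L^2(\mathbb R^n)^{\otimes d}$. A *Gaussian unitary* $G$ on $L^2(\mathbb R^n)$ is one generated by homogeneous quadratic Hamiltonians; displacements are not allowed. A *$q$-step Gaussian circuit* for a cost $C$ prepares
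$$G_{q+1}^{\otimes d}\,e^{-i\gamma_qC(\hat x)}\,G_q^{\otimes d}\cdots e^{-i\gamma_1C(\hat x)}\,G_1^{\otimes d}\,|\mathrm{vac}\rangle$$
and measures $\hat x$, the position of the first register.

CV-QAOA is the case $n=1$ in which $G_1$ is a squeezer and the other $G_t$ are the mixers. Every $G^{\otimes d}$ commutes with rotations, so a Gaussian circuit performs equally well for all $R$.

### 1.2 Summary of results

We state three informal theorems. In the first two, the geometric parameters are fixed and $d\to\infty$.

**Theorem 1.3 (Informal: constantly many queries do not suffice).** *For the sharp well or a Lipschitz well, and for $b\le\sqrt d$, every quantum algorithm for Problem 1 makes $\Omega\big(\sqrt{\log\log d/\log\log\log d}\big)$ queries.*

**Theorem 1.4 (Informal: doubly logarithmically many suffice).** *For the cosine well and $b\ge120\log_2d$, a quantum algorithm finds a global minimizer with $O(\log\log d)$ queries.*

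The formal versions are Theorems 3.1 and 4.1. Table 1 compares them with [1].

| Well | Quantum lower bound | Quantum upper bound |
|---|---|---|
| Sharp | $(\log\log d)^{1/2-o(1)}$ (Theorem 3.1) | not studied here |
| Gaussian smoothing of [1] | $(\log\log d)^{1/2-o(1)}$ (Remark 3.2) | $d^{o(1)}$ [1] |
| Cosine | $(\log\log d)^{1/2-o(1)}$ (Theorem 3.1) | $O(\log\log d)$ (Theorem 4.1) |
| Cosine, rotation known | | $O(1)$ (Remark 4.6) |

*Table 1. Query bounds when $b$ is a sufficiently large multiple of $\log d$.*

To see why two logarithms appear, consider a random probe vector $p$. Its rescalings by a geometric sequence of $q$ factors hit the well in hidden coordinate $j$ unless that coordinate of $p$ is exponentially small or large in $q$. The smallest coordinate has size about $1/d$, so this strategy costs about $\log d$ queries.

Our algorithm first produces a probe with no small coordinate. It applies a phase grating of frequency $K$ along all hidden axes at once, tuned so that nothing passes undeflected. The probability left near zero momentum is then about $e^{-K^2}$. Hence $K$ can be polylogarithmic in $d$, and we build such a grating with $O(\log\log d)$ queries.

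The lower bound starts from the following reduction, formalized in Theorem 2.1. It does not assume that the cost is separable.

**Theorem 1.5 (Informal: reduction to Gaussian circuits).** *Let a cost be hidden by a Haar-random rotation, with range, query radius and Lipschitz constants polynomial in $d$. Suppose an algorithm with $q\ll\sqrt d$ queries reaches a target set with probability $1/2$. Then some $q$-step Gaussian circuit comes within $1/d$ of that set with probability at least $d^{-O(q^3)}$.*

On a separable cost, a Gaussian circuit treats the $d$ hidden coordinates independently. Even this small success probability then forces a failure probability of $O(q^3\log d/d)$ per coordinate, which we show is impossible when $q$ is too small.

### 1.3 Related work

CV-QAOA was proposed by Verdon et al. [3]. Rotated separable costs were studied in [1, 2] and by Herman et al. [4], mainly through quantum upper bounds and classical comparisons. We know of no earlier superconstant quantum lower bound for Problem 1.

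For convex optimization, quantum lower bounds come from hybrid arguments [5, 6] and, more recently, from the rank of Fourier frequencies [7, 8]. The hardness there grows with the accuracy or the condition number. In Problem 1 these geometric parameters are fixed.

Theorem 2.1 is a quantum counterpart of classical arguments in which a random rotation restricts an algorithm to linear combinations of the vectors it has seen [9, 10]. Its closest quantum precedent is Leverrier's Gaussian de Finetti reduction [11], which builds on the postselection technique [12]. That work dominates unitarily invariant states of bounded energy by mixtures of Gaussian tensor powers. We need a statement about the operations between adaptive queries, and derive it from Howe duality [13, 14]. The compression of the workspace follows the standard realization of quantum combs [15].

Our algorithm uses Jordan's gradient estimation [16]. Gratings with a suppressed zeroth order are familiar in optics. The two cubic iterations in Section 4 are the McWeeny and Newton–Schulz iterations.

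### 1.4 Outline of the paper

Section 2 proves the reduction, Section 3 the lower bound, and Section 4 the upper bound. Section 5 lists what remains open. Two lemmas are proved in the appendices.

## 2 Reduction to Gaussian circuits

In this section, we replace an arbitrary algorithm by a Gaussian circuit with the same number of queries.

**Theorem 2.1 (Gaussian reduction).** *Let $q\ge1$, let $d\ge60(2q+2)^2$, and let $\Lambda\ge d$ be an integer. Let $C:\mathbb R^d\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz. Let $h_k$ range over at most $\Lambda$ functions from $\mathbb R$ to the unit circle, each $\Lambda$-Lipschitz. Consider an algorithm that makes $q$ calls to*
$$O_R|x,k\rangle=h_k(C(Rx))\,|x,k\rangle,$$
*and whose query points and output have norm at most $\Lambda$. Suppose that, for Haar-random $R$, its output satisfies $Rx\in\mathcal S$ with probability at least $1/2$.*

*Then some $q$-step Gaussian circuit for $C$ outputs a point within distance $1/\Lambda$ of $\mathcal S$ with probability at least $\Lambda^{-O(q^3)}$. The implied constant is absolute.*

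We need the following lemma, proved in Appendix A. Let $P_N$ project onto total photon number at most $N$.

**Lemma 2.2 (Gaussian expansion).** *Let $d\ge60n^2$ and $N\ge1$. Let $V=P_NVP_N$ be a contraction on $L^2(\mathbb R^d)^{\otimes n}$ that commutes with simultaneous rotation of all registers by $\mathbf O(d)$. Then $V=\int G^{\otimes d}\,d\mu(G)$ for a complex measure $\mu$ on Gaussian unitaries with total variation at most $(ndN)^{O(n^2)}$.*

*Proof of Theorem 2.1.*

**Step 1: bound the energy.** Let $\phi_x\in L^2(\mathbb R^d)$ be the real Gaussian packet at $x$ with standard deviation $\Lambda^{-5}$ in each position coordinate. For $\|x\|\le\Lambda$, its mean photon number is at most $\Lambda^{12}$. Let $Q\subset L^2(\mathbb R^d)$ be the subspace with at most $\Lambda^{20}$ photons, and let $P$ project onto it. Markov's inequality gives $\|(1-P)\phi_x\|\le\Lambda^{-4}$. Together with the Lipschitz bounds, this gives
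$$\big|\langle\phi_x|P\,h_k(C(R\hat x))\,P|\phi_x\rangle-h_k(C(Rx))\big|\le3\Lambda^{-2}.$$

Replace each query by the following contraction: attach $P\phi_x$ in a new register, apply $h_k(C(R\hat x))$ to that register, and remove it with $\langle\phi_x|P$. This changes the final state by at most $3q\Lambda^{-2}$. At the end, attach $P\phi_x$ to the output $x$ as well.

Let $\Pi_R$ project this last register onto the positions $y$ for which $Ry$ is within $1/\Lambda$ of $\mathcal S$. A packet lies within $1/\Lambda$ of its center except with probability $\Lambda^{-7}$. Hence the final vector, projected by $\Pi_R$, has root-mean-square norm at least $1/2$ over $R$.

**Step 2: fix the angles.** Cut $h_k$ off linearly outside $[-\Lambda,\Lambda]$. The result has $H^1$ norm $O(\Lambda^{3/2})$. By Cauchy–Schwarz, it is an integral of exponentials $c\mapsto e^{-i\gamma c}$ with total weight $O(\Lambda^{3/2})$.

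Expand each query over $k$ and $\gamma$. By the triangle inequality, some choice of terms satisfies
$$\mathbb E_R\big\|\Pi_RA_{q+1}e^{-i\gamma_qC(R\hat x)}A_q\cdots e^{-i\gamma_1C(R\hat x)}A_1\big\|^2\ge\Lambda^{-O(q)}.\tag{2.1}$$
Here $E$ denotes the space of the original algorithm, and $A_1\in Q\otimes E$ has norm at most one. The other $A_t$ are contractions on $Q\otimes E$, extended by zero to $L^2(\mathbb R^d)\otimes E$. None of them depends on $R$.

**Step 3: symmetrize.** Let $\pi(R)f(y)=f(R^{-1}y)$ act on the packet register. Put $O_t=e^{-i\gamma_tC(\hat x)}$ and $\Pi=\Pi_I$. Then $e^{-i\gamma_tC(R\hat x)}=\pi(R)^{-1}O_t\pi(R)$, and likewise for $\Pi_R$.

Enlarge the workspace to $E'=L^2(\mathbf O(d);E)$, on which $\mathbf O(d)$ acts by left translation. Define $\tilde A_1$ to be the function $R\mapsto\pi(R)A_1$. For $t\ge2$, let $\tilde A_t$ act on the fiber over $R$ as $\pi(R)A_t\pi(R)^{-1}$. All $\tilde A_t$ are invariant under the joint action of $\mathbf O(d)$ on $Q\otimes E'$. The left side of (2.1) equals
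$$\|\Pi\tilde A_{q+1}O_q\tilde A_q\cdots O_1\tilde A_1\|^2.$$

**Step 4: compress the workspace.** Define subspaces of $E'$ by
$$E_1=\operatorname{span}\{\langle u|\tilde A_1:u\in Q\},\qquad E_t=\operatorname{span}\{\langle u|\tilde A_t(v\otimes e):u,v\in Q,\ e\in E_{t-1}\}.$$
Then $\tilde A_t$ maps $Q\otimes E_{t-1}$ into $Q\otimes E_t$.

The representation $Q$ is real, hence self-dual. By induction, $E_t$ is the image of $Q^{\otimes(2t-1)}$ under an equivariant linear map. It is therefore unitarily equivalent to a subrepresentation of $Q^{\otimes(2t-1)}$. Padding with vacua gives equivariant isometries $\iota_t:E_t\to Q^{\otimes(2q+1)}$.

Put $n=2q+2$, $V_1=|\iota_1\tilde A_1\rangle\langle\mathrm{vac}|$, and $V_t=\iota_t\tilde A_t\iota_{t-1}^\dagger$, extended by zero off $Q^{\otimes n}$. These operators satisfy the hypotheses of Lemma 2.2 with $N=n\Lambda^{20}$, and
$$\|\Pi V_{q+1}O_qV_q\cdots O_1V_1|\mathrm{vac}\rangle\|^2\ge\Lambda^{-O(q)}.$$

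**Step 5: expand.** Apply Lemma 2.2 to each of the $q+1$ operators $V_t$. The vector above becomes a combination of Gaussian circuit states, each projected by $\Pi$, with total weight $\Lambda^{O(q^3)}$. One of them has norm at least $\Lambda^{-O(q^3)}$. ∎

## 3 A lower bound for flat wells

In this section, we bound the failure probability of a Gaussian circuit in one coordinate and combine the bound with Theorem 2.1.

**Theorem 3.1 (Quantum lower bound).** *Fix $0<r<B$. There is $c>0$ such that the following holds for all large $d$ and all $\log_2d\le b\le\sqrt d$. In Problem 1, let $w$ be either $2^b$-Lipschitz or the sharp well with a fixed $\delta\le r$. Then every quantum algorithm that locates the well makes at least*
$$c\sqrt{\frac{\log\log d}{\log\log\log d}}$$
*queries. For the sharp well, this holds even if the oracle is exact.*

**Remark 3.2 (Gaussian smoothing).** The algorithm of [1] queries the convolution $w_\eta$ of the sharp well with a Gaussian of width $\eta=\Theta(1/\log^2d)$. Fix $\delta<r<B$. Outside $[-r,r]$ we have $|w_\eta|\le\varepsilon_0:=e^{-(r-\delta)^2/\eta^2}=d^{-\omega(1)}$, so Theorem 3.1 applies to $\min(0,w_\eta+\varepsilon_0)$. The oracles used in its proof have error at most $2^{-b}$. For $b=O(\log d)$ they are therefore also valid oracles for $w_\eta$. Thus the same lower bound holds for reaching $\|Rx+s\|_\infty\le r$ with the smoothed oracle of [1].

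### 3.1 A union bound for slabs in phase space

A *unit quadrature* on $L^2(\mathbb R^n)$ is an operator $L=\sum_i(\alpha_i\hat x_i+\beta_i\hat p_i)$ with real coefficients and $\sum_i(\alpha_i^2+\beta_i^2)=1$. Its distribution in the vacuum $\Omega$ is $N(0,1/2)$. Conjugation by $e^{iyL}$ shifts any other unit quadrature by at most $|y|$. A vector is *supported on $L\in I$* if it lies in the corresponding spectral subspace.

The span of several subspaces can contain a vector that is almost orthogonal to each of them. A union bound on a span therefore needs justification. We obtain one by randomizing offsets until the state becomes a trace.

**Lemma 3.3 (Escaping the slabs).** *Let $M\ge32m^3$ and $A>0$. Given at most $m$ unit quadratures $L_t$, let $P$ project onto the vectors annihilated by every $\mathbf 1\{|L_t|\le3A\}$. There is a unit quadrature $G$ such that every vector $\xi$ satisfies*
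$$\|Pe^{-i\zeta G}\xi\|^2\ge\tfrac12\|\xi\|^2\quad\text{for some real }\zeta\text{ with }|\zeta|\le AM^{m+1}.$$

*Proof.* Write $e^{i\zeta G}L_te^{-i\zeta G}=L_t+\zeta g_t$. Each $g_t$ is the inner product of the coefficient vector of $G$ with a fixed unit vector. Choose $G$ uniformly from the unit sphere in the span of these vectors. Then $\Pr[|g_t|<1/(2m^2)]\le\sqrt m/(2m^2)$ for each $t$. We may therefore fix $G$ with $1/(2m^2)\le|g_t|\le1$ for all $t$.

Assume $\|\xi\|=1$, and put $\lambda_t=AM^t$. Let the offsets $\theta_t\in\mathbb R/\lambda_t\mathbb Z$ be independent and uniform, and define
$$\Pi_t(\theta)=\mathbf 1\{\operatorname{dist}(L_t+\theta_t,\lambda_t\mathbb Z)\le\lambda_t/(4m)\}.$$
Consider the unitaries $U_t=e^{2\pi i(L_t+\theta_t)/\lambda_t}$, acting on $L^2(\mathbb R^n)$-valued functions of $\theta$. They commute up to scalars. The von Neumann algebra they generate contains each $\Pi_t$ and carries the vector state
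$$\tau(X)=\mathbb E_\theta\langle\xi|X(\theta)|\xi\rangle.$$

For a monomial $U^k=\prod_tU_t^{k_t}$, averaging over $\theta$ gives $\tau(U^k)=0$ unless $k=0$. Hence $\tau(U^kU^l)$ and $\tau(U^lU^k)$ both vanish unless $l=-k$, and in that case the two monomials commute. By separate weak continuity of multiplication, $\tau$ is a trace on the whole algebra.

For projections $e,f$ in a von Neumann algebra, Kaplansky's formula says that $e\vee f-f$ and $e-e\wedge f$ are Murray–von Neumann equivalent [17, Chapter V]. They therefore have the same trace, so $\tau(e\vee f)\le\tau(e)+\tau(f)$. Since $\tau(\Pi_t)=1/(2m)$, we obtain $\tau(\bigvee_t\Pi_t)\le1/2$. Joins are computed separately for each $\theta$. So for some $\theta$, at least half the weight of $\xi$ lies in $\bigcap_t\ker\Pi_t(\theta)$.

It remains to approximate these offsets by a displacement. Going from the largest $t$ to the smallest, choose $|\zeta_t|\le2m^2\lambda_t$ such that $g_t\sum_{u\ge t}\zeta_u\equiv\theta_t\pmod{\lambda_t}$. Put $\zeta=\sum_t\zeta_t$. Then $|\zeta|\le AM^{m+1}$ and
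$$\operatorname{dist}(\zeta g_t-\theta_t,\lambda_t\mathbb Z)\le\sum_{u<t}2m^2\lambda_u\le\frac{\lambda_t}{8m}.$$
Also $3A\le\lambda_t/(8m)$. Thus $\mathbf 1\{|L_t+\zeta g_t|\le3A\}\le\Pi_t(\theta)$ for every $t$. It follows that $e^{i\zeta G}Pe^{-i\zeta G}$ dominates the projection onto $\bigcap_t\ker\Pi_t(\theta)$. ∎

### 3.2 Few slabs cannot cover the vacuum

**Proposition 3.4.** *Let $m\ge2$, $\rho>1$ and $M=32m^3\lceil\rho\rceil$. For $t=1,\dots,m$, let $L_t$ be a unit quadrature and $a_t>0$. Let $\psi_t$ be supported on $L_t\in[a_t,\rho a_t]$, with $\|\psi_t\|\le2$. Then*
$$\varepsilon:=\Big\|\Omega-\sum_t\psi_t\Big\|\ge\exp\big(-M^{14m^2}\big).$$

*Proof.* **Choose a scale.** For a given $A$, call $t$ *near* if $\rho a_t\le A$, and *far* if $a_t\ge AM^{5m}$. The intervals $(A/\rho,AM^{5m})$ are disjoint for the $m+1$ values $A=M^{6mi}$, $i=0,\dots,m$. Fix one of these values for which every $t$ is near or far. Put
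$$k=A^2M^{4m}\le M^{14m^2}.$$

**Remove the far slabs.** Let $\kappa=A/(mk)$, and define
$$f(u)=\Big(\frac{\sin\kappa u}{\kappa u}\Big)^k,\qquad Z=\prod_{t\text{ far}}f(L_t),$$
with the factors in any order. Each $f(L_t)$ is an average of unitaries $e^{iyL_t}$ with $|y|\le A/m$. Hence any product of these factors is a contraction that moves spectral supports by at most $A$.

If $t$ is near, then $Z\psi_t$ is supported on $|L_t|\le2A$. If $t$ is far, then the factor $f(L_t)$ in $Z\psi_t$ acts on a vector supported on $L_t\ge a_t-A\ge e/\kappa$. There $|f|\le e^{-k}$, so $\|Z\psi_t\|\le2e^{-k}$. Finally, $0\le1-f(u)\le k\kappa^2u^2/6$ gives $\|Z\Omega-\Omega\|\le mk\kappa^2\le1/2$.

Apply Lemma 3.3 to the near quadratures with $\xi=Z\Omega$. Put $F(z)=Pe^{-izG}Z\Omega$ and $T=AM^{m+1}$. For real $|z|\le A$, the projection $P$ annihilates $e^{-izG}Z\psi_t$ for every near $t$. Therefore
$$\|F(z)\|\le\varepsilon':=\varepsilon+2me^{-k}\ \text{ on }[-A,A],\qquad\|F(\zeta)\|\ge\tfrac13\ \text{ for some }\zeta\in[-T,T].$$

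**Continue analytically.** The vector $Z\Omega$ is an average of coherent states, up to phases, in which $G$ has mean at most $A$ in absolute value. So $F$ is entire, with $\|F(z)\|\le e^{A|z|+|z|^2/2}$. On $|z|=4T$ this is at most $e^{12T^2}$.

Pair $F$ with the unit vector along $F(\zeta)$, and take the Taylor polynomial of degree $D=25T^2$. By Cauchy's estimates, its error on $|z|\le y$ is at most $e^{12T^2}(y/4T)^D$ for every $y\le T$. By Chebyshev's extremal inequality, a polynomial of degree $D$ grows by a factor of at most $(2T/A)^D$ from $[-A,A]$ to $[-T,T]$. Hence
$$\tfrac13\le(2T/A)^D\varepsilon'+e^{12T^2}\big(2^{-D}+4^{-D}\big).$$
The last term is less than $1/12$, so
$$\varepsilon'\ge\tfrac14\big(2M^{m+1}\big)^{-25A^2M^{2m+2}}\ge e^{-k/2}.$$
It follows that $\varepsilon\ge e^{-k/2}-2me^{-k}\ge e^{-k}$. ∎

### 3.3 Proof of Theorem 3.1

Theorem 2.1 requires a Lipschitz oracle, whereas rounding and sharp edges create jumps. The next lemma, proved in Appendix B, lets us smooth a jump whose position is random.

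**Lemma 3.5 (Random jumps can be smoothed).** *Let $\theta$ be uniform on $\mathbb R/\mathbb Z$. Let $O_\theta$ and $O'_\theta$ be unitaries that are diagonal in the query label. Suppose each label has at most $J$ marked points on the circle, and its entry in $O_\theta$ is constant between marked points. Suppose its entries in $O_\theta$ and $O'_\theta$ agree whenever $\theta$ is farther than*
$$\nu=\tfrac12(400\cdot9^qJ)^{-q}$$
*from all its marked points. Then the final states of any $q$-query algorithm on the two oracles differ by at most $1/20$ in root-mean-square norm.*

*Proof of Theorem 3.1.* We may assume $1\le q\le\log d$. Fix $r<r'<B'<B$. Take $R$ Haar-random and $s=(s_0,\dots,s_0)$ with $s_0\in[B',B]$.

In the Fourier basis of the value register, a query multiplies $|x,k\rangle$ by $\exp(2\pi ik\,2^{-2b}\widetilde W(x))$. Queries outside the ball can be routed to the trivial label $(0,0)$. We may also assume that the output has norm at most $2B\sqrt d$. Introduce $\theta\in[0,1)$ as follows, always counting $\theta=0$ as a marked point.

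- For Lipschitz $w$, take $s_0=B$ and $\widetilde W=2^{-b}\lfloor2^bW+\theta\rfloor$. Then $J=2$. Obtain $O'_\theta$ by replacing each jump of the floor function with a linear ramp of width $\nu$.
- For the sharp well, take $s_0=B'+\theta(B-B')$ and $\widetilde W=W$. Then $J=2d+1$. Obtain $O'_\theta$ by replacing the two jumps of $w$ with linear ramps of width $\nu(B-B')$ inside the well.

We have $\sqrt{2/3}-1/20>\sqrt{1/2}$. By Lemma 3.5 and averaging, there is a fixed $\theta$ for which the algorithm run on $O'_\theta$ succeeds with probability at least $1/2$ over $R$. This oracle has the form required by Theorem 2.1, with
$$C(z)=\sum_jw_0(z_j+s_0),\qquad\log\Lambda=O(b+q^2+q\log d),$$
where $w_0$ is Lipschitz and vanishes outside $[-r,r]$. For large $d$, some $q$-step Gaussian circuit therefore outputs $z$ with $\|z+s\|_\infty\le r'$ with probability at least $\exp(-d^{2/3})$.

Since $C$ is separable, this circuit is the $d$-th tensor power of a circuit on $L^2(\mathbb R^n)$. In the interaction picture, that circuit prepares
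$$\Psi=U_q\cdots U_1\Omega,\qquad U_t=e^{-i\gamma_tw_0(X_t+s_0)},$$
and its success projection is $\Pi=\mathbf 1\{|X_{q+1}+s_0|\le r'\}$. Each $X_t$ is a nonzero multiple of a unit quadrature. Telescoping gives
$$(1-\Pi)\Psi=\Omega-\sum_{t=1}^q(1-U_t)U_{t-1}\cdots U_1\Omega-\Pi\Psi.$$

The $m=q+1$ subtracted vectors have norm at most $2$, and the $t$-th is supported on $-X_t\in[B'-r',B+r']$. Proposition 3.4 applies with $\rho=(B+r')/(B'-r')$. So each coordinate fails, independently, with probability at least $\exp(-2M^{14m^2})$, where $M=O(m^3)$.

Comparing with the success probability above gives $d\exp(-2M^{14m^2})\le d^{2/3}$. Hence $M^{14m^2}\ge\frac16\log d$, and so $m^2\log m=\Omega(\log\log d)$. ∎

## 4 An algorithm for the cosine well

In this section, we use derivatives of the cost to perform arithmetic in all hidden coordinates at once. With this arithmetic we build the phase grating, and then scan for the well.

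**Theorem 4.1 (Quantum upper bound).** *Fix $\delta,\eta,B>0$, and let $b\ge120\log_2d$. For the cosine well, there is a quantum algorithm with continuous registers that makes $O(\log\log d)$ queries. For every $R$, every $\|s\|_\infty\le B$ and every $b$-bit oracle, it outputs $x$ with $W(x)=-d$ with probability $1-o(1)$.*

After rescaling by constants, we may assume that $\eta=\pi$ and that the well has depth $2$. On the two *ramps* $\delta<|z|<\delta+\pi$, we then have $w=-1-\cos\varphi$ with $\varphi=z\mp\delta$. Thus
$$(w',w'',w''',w'''')=(\sin\varphi,\ \cos\varphi,\ -\sin\varphi,\ -\cos\varphi)$$
on the ramps. Elsewhere these derivatives vanish, apart from the four *breakpoints* $\pm\delta$ and $\pm(\delta+\pi)$.

Put $\ell=\log d$ and $B_1=B+\delta+\pi$. In this section, a subscript on a vector held by the algorithm denotes its hidden coordinate, so $a_j$ means $(Ra)_j$. The algorithm never reads these coordinates.

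### 4.1 Arithmetic in hidden coordinates

For $0\le k\le3$, define $D_k(a;u^1,\dots,u^k)=\partial_{u^1}\cdots\partial_{u^k}\nabla W(a)$. Its $j$-th hidden coordinate is
$$w^{(k+1)}(a_j+s_j)\,u^1_j\cdots u^k_j.$$

**Lemma 4.2 (Derivatives).** *Suppose all hidden coordinates of the inputs are at most $\ell^{O(1)}$ in absolute value. If $k\ge1$, suppose also that each $a_j+s_j$ is at least $d^{-3}$ from the breakpoints. Then $O(1)$ queries compute $D_k$ to within $d^{-4}$ in every hidden coordinate, except with probability $O(d^{-10})$.*

*Proof.* We use Jordan's method [16]. Let $\epsilon=d^{-30}$. Prepare a Gaussian packet at $a$ with position standard deviation $\epsilon^2$, and apply $e^{i\epsilon^{-3}\widetilde W}$ with two queries.

The gradient of $W$ is $1$-Lipschitz and the oracle error is $O(\epsilon^4)$. Replacing $\widetilde W$ by the linearization of $W$ at $a$ therefore changes the state by $O(d\epsilon)$. For the linearized phase, $\epsilon^3$ times the measured momentum is $\nabla W(a)$ plus isotropic Gaussian noise of standard deviation $\epsilon/2$. This computes $D_0$ to within $d^{-29}$ with the stated probability.

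For $k\ge1$, take $k$-fold forward differences of gradients with step $d^{-5}$. No breakpoint is crossed, so the error is at most $d^{-5}\ell^{O(1)}+O(d^{-14})$. ∎

We treat the $D_k$ as exact until Section 4.3. Define
$$
\begin{aligned}
I_a(u)&=D_1(a;D_1(a;u))-D_2(a;D_0(a),u),\\
T_a(u,v,y)&=D_2(a;D_2(a;u,v),y)-D_1(a;D_3(a;u,v,y)),\\
S_a(u)&=D_1(a;D_0(a+u))-D_1(a+u;D_0(a)).
\end{aligned}
$$
Let $\chi_j(a)$ be $1$ if $a_j+s_j$ is on a ramp, and $0$ otherwise. The identity $\sin^2+\cos^2=1$ and the subtraction formula for sine give
$$I_a(u)_j=\chi_j(a)\,u_j,\qquad T_a(u,v,y)_j=\chi_j(a)\,u_jv_jy_j,\qquad S_a(u)_j=\chi_j(a)\chi_j(a+u)\sin u_j.\tag{4.1}$$
The last formula assumes $|u_j|<2\delta$, so that the two points cannot be on different ramps.

To use these operations, we need a base point on the ramps. Put $\lambda=1+1/B_1$, and let $\mathcal T$ be the set of numbers $\pm\lambda^{i+1/2}/\ell$, $i\in\mathbb Z$, whose absolute value lies in $[\ell^{-7},\ell^7]$. It has $O(\log\ell)$ elements.

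**Lemma 4.3 (Base point).** *Given $p$ and $u$ with all $|u_j|<1/4$, one can use $O(\log\ell)$ derivative evaluations to compute $a$ such that $a_j\in\mathcal Tp_j$ for all $j$, and*
$$\chi_j(a)\chi_j(a+u)=1\quad\text{whenever }\ell^{-6}\le|p_j|\le\ell^6.$$

*Proof.* Start with $a=tp$ for one $t\in\mathcal T$. For each remaining $t$ in turn, set
$$a\leftarrow tp+I_a\big(I_{a+u}(a-tp)\big).$$
By (4.1), a coordinate keeps its value if $\chi_j(a)\chi_j(a+u)=1$. Otherwise it moves to the next candidate $tp_j$. It therefore suffices to find one candidate that passes this test.

The values of $a_j$ that put $a_j+s_j$ on the right ramp form an interval of length $\pi$ inside $[-B_1,B_1]$. Remove length $1/4$ from each end, and remove $(-1/4,1/4)$. An interval of length at least $1$ remains.

If $\ell^{-6}\le|p_j|\le\ell^6$ and $d$ is large, the candidates of each sign range in absolute value from below $1/4$ to above $B_1$. Within this range, consecutive candidates differ by at most $1$. One of them lies in the remaining interval and passes the test. ∎

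### 4.2 The phase grating

Let $m=\lceil\log_2(10\ell)\rceil$ and $K=3^m/\ell$. For large $d$, we have $\ell^{0.58}\le K\le\ell$. Define
$$f(y)=3y^2-2y^3,\qquad Y(\theta)=f^{\circ m}(\sin^2\theta)\in[0,1],\qquad\Phi(p)=\sum_jY(Kp_j).$$
Lemma 4.3 gives no guarantee in coordinates where $p_j$ is very small. The function $Y$ is chosen to be negligible there, so those coordinates can be skipped.

**Lemma 4.4 (Evaluating the grating).** *If all $|p_j|\le2\sqrt\ell$, then $O(\log\ell)$ derivative evaluations compute $\Phi(p)$ to within $d^{-5}$.*

*Proof.* Apply Lemma 4.3 with $u=p/\ell$, and set $v=S_a(u)$. Repeat $m$ times the update
$$v\leftarrow3v-4T_a(v,v,v).$$
Then set $v'=v$, and repeat $m$ times the update
$$v'\leftarrow3T_a(v,v',v')-2T_a\big(v,v',T_a(v,v',v')\big).$$
Output the inner product $\langle v,v'\rangle=\sum_jv_jv'_j$, which can be computed without knowing $R$.

Suppose $\chi_j(a)\chi_j(a+u)=1$. By the triple-angle formula, the first loop produces $v_j=\sin(Kp_j)$. Each step of the second loop applies $f$ to $v_jv'_j$. This coordinate therefore contributes exactly $Y(Kp_j)$. Since $f(y)\le y$ on $[0,1/2]$, we also have $|v'_j|\le\sqrt2$ throughout.

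Any other coordinate contributes $0$, and it has $|p_j|<\ell^{-6}$. Then $\sin^2(Kp_j)\le1/6$. Since $3f(y)\le(3y)^2$, the omitted term is at most $2^{-2^m}\le d^{-6}$. ∎

**Lemma 4.5 (A probe with no small coordinate).** *For large $d$, there is $\gamma\in(0,2\pi)$, depending only on $d$, with the following property. Measure the momentum $y$ of the state*
$$(2\pi)^{-d/4}\,e^{-\|p\|^2/4}\,e^{i\gamma\Phi(p)}.\tag{4.2}$$
*With probability $1-o(1)$, all hidden coordinates satisfy $1\le|y_j|\le\ell^6$. Each $y_j$ has density $O(\ell^4)$.*

*Proof.* From $f(1-y)=1-f(y)$ we obtain $Y(\theta+\pi/2)=1-Y(\theta)$. The mean of $e^{i\gamma(Y-1/2)}$ over a period is therefore real. It equals $1$ at $\gamma=0$. At $\gamma=2\pi$ it tends to $-1$ as $m\to\infty$, because $Y$ tends to $0$ or $1$ almost everywhere. Choose $\gamma$ so that the mean vanishes. Then
$$e^{i\gamma Y(\theta)}=\sum_{k\ne0}c_ke^{2ik\theta}.$$

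The function $Y$ is a trigonometric polynomial of degree $3^m\le\ell^2$ in $2\theta$, bounded by $1$ on the real line. Hence $|Y|\le e$ on the strip $|\operatorname{Im}2\theta|\le\ell^{-2}$. Shifting the contour gives $|c_k|=O(e^{-|k|/\ell^2})$, and so $\sum_k|c_k|=O(\ell^2)$.

The Fourier transform commutes with rotations. The $y_j$ are thus independent, each with wavefunction
$$(2/\pi)^{1/4}\sum_{k\ne0}c_k\,e^{-(y_j-2Kk)^2}.$$
This is $O(\ell^2)$ everywhere, and it is $O(\ell^2e^{-K^2})=d^{-\omega(1)}$ on $[-1,1]$. The terms with $|k|\le\ell^4$ are centered in $[-2\ell^5,2\ell^5]$. The other terms have total norm $O(\ell^2e^{-\ell^2})$. So the probability of $|y_j|>\ell^6$ is also $d^{-\omega(1)}$, and a union bound finishes the proof. ∎

### 4.3 Proof of Theorem 4.1

The algorithm has three stages.

**Stage 1: prepare the probe.** Prepare the Gaussian factor of (4.2). Controlled on $p$, run the procedure of Lemma 4.4 with its measurements deferred. Multiply by the phase $e^{i\gamma\langle v,v'\rangle}$, and reverse the procedure. Measure the momentum $y$.

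**Stage 2: compute its signs.** Apply Lemma 4.3 to $y$ with $u=0$. On the event in Lemma 4.5, $\chi_j(a)=1$ for all $j$. Start from $c=y/\ell^6$ and iterate
$$c\leftarrow\tfrac12\big(3c-T_a(c,c,c)\big).$$
Each step multiplies $c_j$ by $(3-c_j^2)/2$ and preserves $|c_j|\le1$. For any fixed $\Delta>0$, after $O(\log\ell)$ steps every $|c_j|$ is at least $1-\Delta$.

**Stage 3: scan.** Output
$$x=-\frac{\Delta}{2\int w}\ \sum_{t\in\Delta\mathbb Z,\ |t|\le2B_1}t^2\,\nabla W(tc).\tag{4.3}$$
For $\sigma=\pm1$, integration by parts and the evenness of $w$ give
$$\int t^2\,w'(\sigma t+s_j)\,dt=2s_j\int w.$$
Since $w'$ is Lipschitz, the Riemann sum (4.3) satisfies $x_j=-s_j+O(\Delta)$. For a small enough constant $\Delta$, every $|x_j+s_j|$ is at most $\delta/2$.

**Errors and query count.** With probability $1-o(1)$, the Gaussian vector $p$ has all $|p_j|\le2\sqrt\ell$. In the exact computation, every base point of a derivative $D_k$ with $k\ge1$ has coordinates of the form
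$$tp_j,\qquad(t+1/\ell)p_j,\qquad\text{or}\qquad ty_j,\qquad t\in\mathcal T.$$
All these coefficients are at least $\ell^{-7}$ in absolute value; for $t+1/\ell$ this uses the half-integer exponents in $\mathcal T$. By the density bounds, these coordinates, shifted by $s_j$, all stay $2d^{-3}$ away from the breakpoints except with probability $d^{-2}\ell^{O(1)}$.

On this event, all exact intermediate values are $\ell^{O(1)}$. Within distance $d^{-3}$ of them, each operation is $\ell^{O(1)}$-Lipschitz in the maximum norm on hidden coordinates. There are $O(\log\ell)$ operations. By induction, the errors of Lemma 4.2 accumulate to at most
$$d^{-4}\ell^{O(\log\ell)}=d^{-4+o(1)}<d^{-3}.$$

Thus, for a $1-o(1)$ fraction of $p$, Stage 1 estimates $\Phi(p)$ to within $o(1)$ with probability $1-o(1)$. After the reversal, the state is within $o(1)$ of (4.2), with the ancillas restored. The same error bound applies in Stages 2 and 3. With probability $1-o(1)$, the output satisfies $\|Rx+s\|_\infty<\delta$ and is a global minimizer. The number of queries is $O(\log\ell)=O(\log\log d)$. ∎

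**Remark 4.6 (Known rotation).** If $R$ is known, take $c=R^\top(1,\dots,1)$ and run only Stage 3. This uses $O(1)$ queries for every unknown shift. The growth in Theorem 3.1 is therefore caused by the hidden rotation.

## 5 Discussion and Outlook

For the cosine well with $B>\delta+\eta$ and $120\log_2d\le b\le\sqrt d$, the quantum query complexity lies between $(\log\log d)^{1/2-o(1)}$ and $O(\log\log d)$. We have not determined the exponent. The square root arises in Proposition 3.4, which needs an empty range of scales of ratio $m^{\Theta(m)}$ and may pass over $m$ such ranges before finding one. A displacement of size $A\cdot\mathrm{poly}(m)$ in Lemma 3.3 would close the gap up to a factor of order $\log\log\log d$.

The algorithm relies on the trigonometric identities (4.1), and it is not a CV-QAOA circuit. It remains open whether doubly logarithmically many queries suffice for the sharp well, or for the single-register ansatz of [1].

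Theorem 2.1 uses no property of wells. For other rotated separable costs within its parameter range, it likewise reduces a lower bound against all quantum algorithms to a bound on the error of a Gaussian circuit in one coordinate.

## References

[1] S. Bharadwaj, D. Luo and L. Zhou. CV-QAOA: Efficient low-depth quantum optimization of continuous variables. arXiv:2610.06815, 2026.

[2] J. Leng, Y. Zheng and X. Wu. A quantum-classical performance separation in nonconvex optimization. arXiv:2311.00811, 2023.

[3] G. Verdon, J. M. Arrazola, K. Brádler and N. Killoran. A quantum approximate optimization algorithm for continuous problems. arXiv:1902.00409, 2019.

[4] D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. Preprint, 2025.

[5] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

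[6] A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.

[7] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

[8] B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[11] A. Leverrier. Security of continuous-variable quantum key distribution via a Gaussian de Finetti reduction. *Phys. Rev. Lett.* 118, 2017. arXiv:1701.03393.

[12] M. Christandl, R. König and R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102, 020504, 2009.

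[13] M. Kashiwara and M. Vergne. On the Segal–Shale–Weil representations and harmonic polynomials. *Invent. Math.* 44, 1978.

[14] R. Howe. Transcending classical invariant theory. *J. Amer. Math. Soc.* 2, 1989.

[15] G. Chiribella, G. M. D'Ariano and P. Perinotti. Theoretical framework for quantum networks. *Phys. Rev. A* 80, 022339, 2009.

[16] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 050501, 2005.

[17] M. Takesaki. *Theory of Operator Algebras I*. Springer, 1979.

## Appendix A: Proof of Lemma 2.2

The Gaussian unitaries form the metaplectic representation of the double cover of $\mathrm{Sp}(2n,\mathbb R)$. For an element $g$ of this cover, write $\omega(g)=G^{\otimes d}$, and let $\|g\|$ be the operator norm of its symplectic matrix. The group is unimodular, and $|\cdot|$ denotes its Haar measure.

We use Howe duality in the following form [13, 14]: *the commutant of $\mathbf O(d)$ on $L^2(\mathbb R^d)^{\otimes n}$ is the von Neumann algebra generated by the operators $\omega(g)$.*

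Write $P=P_N$ and $L=ndN\ge60$. We begin with three estimates.

**Continuity.** Let $\mathcal B=\{\exp X:X\in\mathfrak{sp}(2n,\mathbb R),\ \|X\|\le L^{-3}\}$. The Hamiltonian of such an $X$ is a sum of $4n^2d$ products of two canonical operators, with coefficients at most $L^{-3}/2$. Each product has norm at most $2(N+2)$ on the range of $P$. Hence
$$\|(\omega(g)-1)P\|\le\tfrac12\qquad(g\in\mathcal B).\tag{A.1}$$

**Volume.** A maximal $L^{-3}/(2T)$-separated set of symplectic matrices of norm at most $T$ has at most $(5T^2L^3)^{4n^2}$ elements. Symplectic matrices satisfy $\|g^{-1}\|=\|g\|$. So if $g$ is within $L^{-3}/(2T)$ of an element $g_0$ of this set, then $\|g_0^{-1}g-1\|\le L^{-3}/2$, and $g_0^{-1}g$ lies in the image of $\mathcal B$. Allowing a factor of two for the cover, we obtain
$$|\{g:\|g\|\le T\}|\le T^{12n^2}|\mathcal B|\qquad(T\ge L^6).\tag{A.2}$$

**Decay.** By the Bloch–Messiah decomposition, $g$ is a product of single-register squeezers between two passive transformations. Passive transformations commute with $P$, and one squeezer dilates its register by the factor $\|g\|$. Thus
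$$\|P\omega(g)P\|\le\|g\|^{-d/2}\sup\|f_1\|_{L^1}\|f_2\|_{L^\infty},$$
where $f_1,f_2\in L^2(\mathbb R^d)$ range over unit vectors with at most $N$ photons.

These vectors are spanned by at most $(N+1)^d$ products of Hermite functions. A Hermite function of degree at most $N$ is bounded by $1$. Its $L^1$ norm is at most $\sqrt{\pi(N+3/2)}$, by Cauchy–Schwarz with the weight $1+x^2$. It follows that
$$\|P\omega(g)P\|\le(L^3/\|g\|)^{d/2}.$$
Consider a shell $T<\|g\|\le2T$ with $T\ge L^6$. There this norm is at most $T^{-d/4}\le T^{-15n^2}$, while the shell has volume at most $T^{13n^2}|\mathcal B|$. Summing over dyadic shells gives
$$\int_{\|g\|>L^6}\|P\omega(g)P\|\,dg\le\frac{|\mathcal B|}8.\tag{A.3}$$

**Duality.** Let $\mathcal M$ be the finite-dimensional algebra of rotation-invariant operators $X=PXP$. Let $\phi$ be a linear functional of norm one on $\mathcal M$. By Hahn–Banach and trace duality,
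$$\phi(X)=\langle u|X\otimes1|v\rangle$$
for unit vectors $u,v$ in the range of $P$ tensored with a finite-dimensional auxiliary space. We suppress the auxiliary factor and define
$$S=\int\omega(g)|v\rangle\langle v|\omega(g)^\dagger\,dg.$$

The Gram kernel of the vectors $\omega(g)v$ is a convolution kernel, and it is integrable by (A.3). So $S$ is bounded, by Schur's test. Invariance of Haar measure shows that $S$ commutes with every $\omega(g)$. By Howe duality, it commutes with $\mathcal M$.

Choose $X\in\mathcal M$ with $\|X\|=\phi(X)=1$. Let $Y$ be the average of $P\omega(g)P$ over $\mathcal B$. By (A.1), $Y$ is invertible in $\mathcal M$, and $U=XY^{-1}$ has norm at most $2$. Cauchy–Schwarz and $[S,U]=0$ give
$$1=|\phi(UY)|^2\le\frac{\langle U^\dagger u|S|U^\dagger u\rangle}{|\mathcal B|}\le\frac{4\langle u|S|u\rangle}{|\mathcal B|}=\frac4{|\mathcal B|}\int|\phi(P\omega(g)P)|^2\,dg.$$
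By (A.3), the region $\|g\|>L^6$ contributes at most $1/2$ to the right side. By (A.2), therefore,
$$\max_{\|g\|\le L^6}|\phi(P\omega(g)P)|^2\ge\tfrac18L^{-72n^2}.$$

This holds for every $\phi$ of norm one. By separation of convex sets, every contraction in $\mathcal M$ is a linear combination of operators $P\omega(g)P$ with total weight at most $3L^{36n^2}$.

Finally, let $\hat N$ be the total photon number. Then
$$P=\sum_{k=0}^N\frac1{2\pi}\int_0^{2\pi}e^{i\theta(\hat N-k)}\,d\theta.$$
Up to a phase, each $e^{i\theta\hat N}$ has the form $G^{\otimes d}$. Expanding the two factors $P$ multiplies the weight by at most $(N+1)^2$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 3.5

We apply the hybrid argument [5] at a decreasing sequence of scales. Put $\kappa=3^{-q}/20$ and $\nu_t=\frac12(\kappa^2/J)^t$, so that $\nu_q=\nu$. Let $N_t(\theta)$ project onto the labels that have a marked point within $\nu_t$ of $\theta$. Let $\psi_t(\theta)$ be the state just before query $t$ when the oracle is $O_\theta$. Write $\|\cdot\|_2$ for the root-mean-square norm over $\theta$, and put
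$$u_t=\|N_t(\theta)\psi_t(\theta)\|_2.$$

If $|h|\le\nu_{t-1}$ and $i<t$, then $O_{\theta+h}$ and $O_\theta$ agree outside the range of $N_i(\theta)$. Replacing the queries one at a time gives
$$\|\psi_t(\theta+h)-\psi_t(\theta)\|_2\le2\sum_{i<t}u_i.$$
Now take $h$ uniform on $[-\nu_{t-1},\nu_{t-1}]$. By translation invariance of $\theta$,
$$\mathbb E_{\theta,h}\|N_t(\theta)\psi_t(\theta+h)\|^2=\mathbb E_{\theta,h}\|N_t(\theta-h)\psi_t(\theta)\|^2\le J\frac{\nu_t}{\nu_{t-1}}=\kappa^2.$$

The triangle inequality gives $u_t\le\kappa+2\sum_{i<t}u_i$, and hence $u_t\le3^{t-1}\kappa$. The oracles $O_\theta$ and $O'_\theta$ agree outside the range of $N_q(\theta)\le N_t(\theta)$. Replacing the queries one at a time again, the final states differ by at most $2\sum_tu_t\le3^q\kappa=1/20$. ∎
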